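# The mean gap needed to count communities in weighted Stochastic Block Models with semidefinite tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far apart the mean weights must be for the semidefinite tests of Oliveira, Cerqueira and Oliveira to count the communities of a balanced Stochastic Block Model with sub-gamma weights. The number $K$ of communities is fixed as the graph grows, and the gap is normalized so that the Kesten–Stigum threshold is $K$. Their proof needs a gap of order $K^6$.

Suppose that the variance bound used by the tests is asymptotically exact, and let $\varepsilon$ be their tolerance. We show that the sequential test avoids underestimation, for all balanced fitted partitions, once the gap exceeds $K$ by order $K\varepsilon^{1/4}+K^{3/2}\varepsilon^{1/2}+K^2\varepsilon$. With best-fitting partitions it fails below this order. We find the leading constants as $\varepsilon\to0$ when $\varepsilon K^2$ tends to zero or to infinity. Without the assumption on the variances, the worst-case order is $(1+\varepsilon)K^2$. Finally, no estimator that withstands the same perturbations as the test can avoid the term $\varepsilon K^2$.

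## 1. Introduction

In the Stochastic Block Model (SBM) [1], the vertices of a network belong to hidden communities, and these determine the law of the edges. Most methods for recovering the communities take their number as an input. This number can be estimated by residual tests [5], by the non-backtracking spectrum [6], or by semidefinite programming (SDP) in the regime of exact recovery [7]. The computational cost of counting is studied in [8].

Oliveira, Cerqueira and Oliveira [2] proposed a method for weighted networks, building on Montanari and Sen [3]. They subtract a candidate mean from the weight matrix and evaluate an SDP on the residual. The candidate is rejected if the value exceeds the noise level by a factor $1+\varepsilon$. Their sufficient conditions for consistency grow quickly with the number of communities. Here we find the conditions that these tests really need.

Let $W$ be a symmetric $n\times n$ matrix with independent entries on and above the diagonal. A partition is *balanced* if its classes have equal sizes, and $n\to\infty$ through values for which the partitions we use exist. The first two assumptions come from [2].

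**Assumption 1.** The communities form a balanced partition with $K$ classes. The mean of $W_{ij}$ is $M_{in}$ if $i$ and $j$ are in the same community, and $M_{out}$ otherwise. Neither $K$ nor the **normalized gap**
$$\lambda:=n(M_{in}-M_{out})/\sqrt{w_+}>0$$
depends on $n$.

**Assumption 2.** The known number $w_+$ satisfies, for some $\theta=\theta_n\to0$ and all integers $p\ge2$,
$$\mathbb E|W_{ij}-\mathbb EW_{ij}|^p\le \frac{p!}{2}\,\frac{w_+}{n}\,(\theta\sqrt{w_+})^{p-2}.$$

Our finest results also require the variance bound to be asymptotically exact.

**Assumption 3.** $\sum_{i,j}\operatorname{Var}W_{ij}=(1-o(1))\,nw_+$.

Assumptions 2 and 3 hold for Gaussian weights of variance $w_+/n$. They also hold, with $w_+=a$, for the unweighted SBM with edge probabilities $a/n$ and $(a-\lambda\sqrt a)/n$, when $a\to\infty$ and $a=o(n)$. In these models the Kesten–Stigum threshold is $\lambda=K$.

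### 1.1. Main results

For a symmetric matrix $M$, let
$$\mathrm{SDP}(M):=\max\{\langle M,Y\rangle: Y\succeq0,\ Y_{ii}=1\text{ for all }i\}.$$
To test $s$ communities against $r>s$, [2] uses
$$T:=\mathbb 1\{\mathrm{SDP}(W-M_s)>2n(1+\varepsilon)\sqrt{w_+}\}.$$
Here $M_s$ is the mean of $W$ under the null hypothesis. Under the alternative, the mean $M_r$ has the same two entries and an unknown balanced partition. For $s=1$, every entry of $M_1$ is the average entry of $M_r$.

Consistency is proved in [2] for $\lambda>2(1+\varepsilon)r^2s^2$ when $s\ge2$, and for $\lambda>8(1+\varepsilon)$ when $(r,s)=(2,1)$. Below, $\asymp$ means equality up to universal constant factors.

**Theorem A.** *Suppose Assumptions 1–3 hold. Let $r>s\ge1$, $\varepsilon>0$, $t=r-s$ and $x=\varepsilon r/t$. There are numbers $0<u_-\le u_+$, depending only on $(r,s,\varepsilon)$, with the following properties.*

*(a) If $\lambda>r(1+u_+)$, both errors of $T$ tend to zero for all balanced partitions.*

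*(b) If $\lambda<r(1+u_-)$, the Type II error tends to one for the partitions of Section 3.1.*

*(c) $u_\pm\asymp(\varepsilon/t)^{1/4}+x^{1/2}+x$.*

*(d) If $rx\to0$, then $u_\pm\sim(4\varepsilon/t)^{1/4}$. If $rx\to\infty$, $\varepsilon\to0$ and $t/r\to0$, then $u_\pm\sim x+\sqrt{x^2+2x}$.*

Limits in the parameters, as in (d), are always taken after $n\to\infty$.

For a partition $z$, let $\hat M(z)$ be obtained by averaging $W$ over the pairs within classes and, separately, over the remaining pairs. Let $\hat z_k$ be a balanced *fitted partition* with $k$ classes, which may depend on $W$ in any way. The sequential estimator of [2] is
$$\hat K:=\min\{k\ge1:\mathrm{SDP}(W-\hat M(\hat z_k))\le2n(1+\varepsilon)\sqrt{w_+}\}.$$
The *best-fitting* partitions are those that minimize this statistic.

**Theorem B.** *Suppose Assumptions 1–3 hold with $K\ge2$, and let $\lambda_\pm=K(1+u_\pm(K,K-1,\varepsilon))$.*

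*(a) If $\lambda>\lambda_+$, then $\mathbb P(\hat K<K)\to0$ for all fitted partitions, and $\mathbb P(\hat K=K)\to1$ for the best-fitting ones.*

*(b) If $\lambda<\lambda_-$, then $\mathbb P(\hat K<K)\to1$ for the best-fitting partitions.*

*Moreover,*
$$\boxed{\lambda_\pm-K\asymp K\varepsilon^{1/4}+K^{3/2}\varepsilon^{1/2}+K^2\varepsilon,}$$
*and*
$$\frac{\lambda_\pm}{K}-1\sim\begin{cases}(4\varepsilon)^{1/4}&\text{if }\varepsilon K^2\to0,\\ \varepsilon K+\sqrt{\varepsilon^2K^2+2\varepsilon K}&\text{if }\varepsilon K^2\to\infty\text{ and }\varepsilon\to0.\end{cases}$$

The next result drops Assumption 3.

**Theorem C.** *Suppose Assumptions 1 and 2 hold.*

*(a) Let $r>s\ge2$, $t=r-s$ and $\kappa=\max\{1,3-14\sqrt{t/s}\}$. If $\lambda>2(1+\varepsilon)r^2/(\kappa t)$, both errors of $T$ tend to zero. If $\lambda<2(1+\varepsilon)r^2/(3t)$, there is a model in which the Type II error tends to one.*

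*(b) Let $K\ge2$. If $\lambda>2(1+\varepsilon)K^2$, the conclusions of Theorem B(a) hold. If $\lambda<\frac25(1+\varepsilon)K^2$, there is a model in which the conclusion of Theorem B(b) holds.*

*(c) Let each $\hat z_k$ maximize the total weight within classes. If $K\ge K_0(\varepsilon)$ and $\lambda\le c\,\varepsilon K^2$, where $c>0$ is universal, then $\mathbb P(\hat K<K)\to1$ in every model.*

These lower bounds concern particular procedures. The next one concerns all estimators. Call a symmetric matrix $\Delta$, possibly depending on $W$, *admissible* if $\|\Delta\|_1:=\sum_{i,j}|\Delta_{ij}|\le\varepsilon n\sqrt{w_+}/2$.

**Theorem D.** *(a) Suppose Assumptions 1–3 hold, $K\ge2$ and $\lambda>K(1+u_+(K,K-1,2\varepsilon))$. Then $\hat K$, computed from $W+\Delta$ with best-fitting partitions, is consistent for every admissible $\Delta$.*

*(b) Let $K\ge3$ and $\lambda\le\varepsilon K^2/3$. There are two Gaussian models satisfying Assumptions 1–3, with $K$ and $K-1$ communities and the same $M_{in},M_{out},w_+$, whose laws coincide after admissible perturbations.*

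**Remark 1.** Theorem 7 of [2] is printed with the minimum of the two bounds $2(1+\varepsilon)K^4(K+1)^2$ and $K(K-1)\log(2(K-1))$ on $\lambda$, but its proof uses both. The minimum cannot suffice. For $K=2$ it equals $2\log2<2$, and Theorem B(b) then applies to every choice of partitions, since only one partition has a single class.

### 1.2. Organization of the paper

Section 2 states three estimates for the SDP function. Section 3 treats the test $T$, and Section 4 the estimator $\hat K$. Section 5 gives an example and Section 6 some final comments. Appendix A proves the estimates of Section 2, and Appendix B finds the optimal order of $\mathrm{SDP}(M_r-M_s)$.

## 2. Semidefinite programs with a block perturbation

For a GOE matrix plus a flat rank-one spike of size $y$, Montanari and Sen [3, Theorem 5] proved that $\mathrm{SDP}/n$ stays above $2$ by a positive margin exactly when $y>1$. Javanmard, Montanari and Ricci-Tersenghi [4] predicted the solution of that problem by the cavity method. We need the size of the margin, uniformly in the number of communities. Our perturbations are also indefinite and may depend on the noise.

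Put $X:=(W-\mathbb EW)/\sqrt{w_+}$, and let $\Xi$ be a GOE matrix with off-diagonal variance $1/n$. For a balanced partition with $k$ classes, $Z_k$ is the $0/1$ membership matrix. Then $P_k=(k/n)Z_k$ is the projection onto vectors that are constant on classes. Let $\mathcal B(p,R)$ be the set of symmetric matrices with entries bounded by $R/n$ that are constant on the blocks of some partition into at most $p$ classes.

The function SDP is subadditive, monotone for $\preceq$, and 1-Lipschitz for $\|\cdot\|_1$. Under Assumption 2, Bernstein's inequality with a union bound, and Chebyshev's inequality, give
$$\|X\|_{\infty\to1}\le Cn\ \text{ with high probability},\qquad \langle X,Y\rangle=O_{\mathbb P}(\sqrt n)\tag{2.1}$$
for every deterministic $Y$ with bounded entries.

The three propositions below require Assumptions 2 and 3. The first extends the universality argument of [3, 2] to a minimum over exponentially many means.

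**Proposition 1.** *For fixed $p,R$ and any nonempty deterministic sets $\mathcal M_n\subset\mathcal B(p,R)$,*
$$\inf_{B\in\mathcal M_n}\mathrm{SDP}(X+B)-\inf_{B\in\mathcal M_n}\mathrm{SDP}(\Xi+B)=o_{\mathbb P}(n).$$

This recovers the following bound of [2], which needs only Assumption 2:
$$\mathrm{SDP}(X)\le(2+o_{\mathbb P}(1))n.\tag{2.2}$$
Indeed, add independent Gaussian noise $X'$ that raises every variance to $1/n$. Evaluating at an optimizer for $X$ gives $\mathrm{SDP}(X)\le\mathrm{SDP}(X+X')+O_{\mathbb P}(\sqrt n)$. Now apply Proposition 1 to $X+X'$ and use $\|\Xi\|\to2$.

**Proposition 2 (upper bounds).** *Let the symmetric matrix $B$ be constant on the blocks of a partition into cells. Suppose that the cell proportions and the entries of $nB$ do not depend on $n$.*

*(a) If $B\preceq\operatorname{diag}(h)$, where $h>0$ takes a fixed value on each cell, then*
$$\mathrm{SDP}(X+B)\le\sum_i(h_i+1/h_i)+o_{\mathbb P}(n).$$

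*(b) If $B\preceq(1+u)I$ with $0<u<1$, and at most $t'$ eigenvalues of $B$ exceed $1$, then*
$$\frac1n\mathrm{SDP}(X+B)\le2+\max_{0\le f\le1}\Big\{\frac{u^2\sqrt{t'}}{1-u}f-\frac{f^2}{2+26f}\Big\}+o_{\mathbb P}(1).$$

The negative term in (b) is the cost of the diagonal constraints. A similar quadratic cost governs the finite-size correction for pure noise in [9].

From now on we write
$$\alpha=\frac tr,\qquad y=\frac\lambda r=1+u,\qquad \Phi(u)=\min\Big\{\frac{\alpha u^2}{1+u},\,tu^4\Big\}.$$

**Proposition 3 (lower bound).** *Let $1\le t<r$. There is a nondecreasing function $\ell$ on $(0,\infty)$, depending only on $r$ and $t$, such that*
$$\mathrm{SDP}(X+yP_r-L)\ge(2+\ell(u)-o_{\mathbb P}(1))n\tag{2.3}$$
*for every fixed $R$ and every deterministic sequence $L\in\mathcal B(r-t,R)$. If $t=1$, this holds simultaneously for all $L\in\mathcal B(r-1,R)$. Furthermore:*

1. *$\ell(u)\ge10^{-5}\Phi(u)$;*
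2. *$\ell(u)\ge(\frac12-o(1))tu^4$ if $ru^2\to0$;*
3. *$\ell(u)\ge(1-o(1))\alpha u^2/y$ if $ru^2\to\infty$ and $\alpha\to0$.*

## 3. Distinguishing between $r$ and $s$ communities

### 3.1. The shattered partition

Let $R_1,\dots,R_r$ be the true communities. Keep the first $s$ intact, and cut each of the other $t$ into $s$ equal pieces. For $b\le s$, let $D_b$ be the union of the $b$-th pieces, and put $S_b=R_b\cup D_b$. We call $S_1,\dots,S_s$ the *shattered partition*. It is balanced, and $D=\bigcup_bD_b$ has $\alpha n$ vertices.

Let $e_b$ and $f_b$ be the indicators of $R_b$ and $D_b$, normalized to unit length. Put $\tau=\sqrt{t/s}$, and let $P_D$ be the projection onto the span of the indicators of $R_{s+1},\dots,R_r$. Then
$$P_r=P_D+\sum_be_be_b^T,\qquad P_s=\frac sr\sum_b(e_b+\tau f_b)(e_b+\tau f_b)^T.\tag{3.1}$$
Both with known and with estimated means, the residual mean for this partition will be bounded above by
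$$B_0:=y\Big(P_r-\frac srP_s\Big).$$

**Lemma 1.** *We have $\mathrm{SDP}(B_0)\le5\alpha yn$. Under Assumptions 2 and 3,*
$$\mathrm{SDP}(X+B_0)\le(2+\psi(u)+o_{\mathbb P}(1))n,$$
*where $\psi$ depends only on $r,s$, vanishes for $u\le0$, and satisfies for $u>0$:*

1. *$\psi(u)\le640\,\Phi(u)$;*
2. *$\psi(u)\le(\frac12+o(1))tu^4$ if $ru^2\to0$;*
3. *$\psi(u)\le(1+2\alpha y)^2\alpha u^2/y$ if $\alpha y\le1/4$.*

*Proof.* Let $\gamma=(s/r)^2$, so that $1-\gamma\le2\alpha$ and $\gamma\tau^2\le\alpha$. By (3.1), $B_0-yP_D$ is supported on the mutually orthogonal planes $\operatorname{span}(e_b,f_b)$. On each plane its quadratic form is $yF$, where
$$F(p,q)=p^2-\gamma(p+\tau q)^2.$$
We have $F\le2\alpha p^2+2\gamma\tau|pq|\le3\alpha p^2+q^2$. Thus $B_0$ is dominated by the diagonal matrix equal to $2y$ on $D$ and $3\alpha y$ elsewhere. Taking the trace proves the first claim.

If $u\le0$, use Proposition 2(a) with $h=1$. For $u>0$, we let $\psi$ be the smallest of the bounds below. When $u<y\gamma$, maximizing $yF-p^2$ over $p$ gives
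$$yF(p,q)\le p^2+\eta q^2,\qquad \eta=\frac{uy\gamma\tau^2}{y\gamma-u}.\tag{3.2}$$

**The quadratic bound.** If $\alpha y\le1/4$, then $y\gamma-u\ge1-2\alpha y\ge1/2$, so $\eta\le2\alpha yu$. Apply Proposition 2(a) with $h=y+\eta$ on $D$ and $h=1$ elsewhere. It gives $\psi\le\alpha(u+\eta)^2/(y+\eta)$, which proves item 3.

If $y\ge2$, the first claim and (2.2) give $\psi\le5\alpha y\le20\alpha u^2/y$. In the remaining case $\alpha>1/8$, and the choice $h=y$ gives $\psi\le u^2/y\le8\alpha u^2/y$. Hence $\psi\le20\alpha u^2/y$ in all cases.

**The quartic bound.** Let $u\le1/8$, and let $t'$ be the number of eigenvalues of $B_0$ above $1$. If $u\le\gamma/2$, then $\eta\le2u\tau^2\le1$. So $B_0-yP_D\preceq I$ by (3.2), and $t'\le t$. If $u>\gamma/2$, then $t'\le r=t/(1-\sqrt\gamma)$. In both cases
$$t'\le t/(1-\sqrt{2u})\le2t.$$
Since $2+26f\le28$, Proposition 2(b) gives $\psi\le7t'u^4/(1-u)^2\le19tu^4$. For $u>1/8$ we have $20\alpha u^2/y\le640tu^4$. This proves item 1.

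Finally, the expression maximized in Proposition 2(b) is positive only if $f\le28u^2\sqrt{t'}/(1-u)$. This bound tends to zero when $ru^2\to0$. The maximum is then at most $(\frac12+o(1))t'u^4$, which proves item 2. ∎

### 3.2. Proof of Theorem A

Define
$$u_+=\inf\{u>0:\ell(u)>2\varepsilon\},\qquad u_-=\inf\{u>0:\psi(u)\ge2\varepsilon\}.$$
Proposition 3 and Lemma 1 both apply to $X+B_0$. Hence $\ell\le\psi$ and $u_-\le u_+$.

**Type I error.** It tends to zero by (2.2).

**Type II error.** Under the alternative, $(W-M_s)/\sqrt{w_+}=X+yP_r-L$. Here $L=(yr/s)P_s$ if $s\ge2$, and $L=yP_1$ if $s=1$. Proposition 3 gives (a). For the shattered partition, $yP_r-L\preceq B_0$, so Lemma 1 gives (b).

**Size of the thresholds.** Both $\ell$ and $\psi$ are comparable to $\Phi$, and $\Phi(Cu)\ge C\Phi(u)$ for $C\ge1$. Therefore $u_\pm$ are comparable to the solution of $\Phi(u)=2\varepsilon$. That solution is the larger of $(2\varepsilon/t)^{1/4}$ and $u_*=x+\sqrt{x^2+2x}$, which proves (c).

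If $rx\to0$, then $ru^2\to0$ uniformly for $u=O((\varepsilon/t)^{1/4})$. The second items of Proposition 3 and Lemma 1 then give $u_\pm\sim(4\varepsilon/t)^{1/4}$.

In the other regime, $ru_*^2\ge2rx\to\infty$ and $\alpha(1+u_*)\le2\alpha+2\varepsilon\to0$. The third items then give $u_\pm\sim u_*$. ∎

### 3.3. Proof of Theorem C(a)

The Type I error is again controlled by (2.2). Under the alternative, evaluate the objective at an optimizer for $Z_r-Z_s$. By (2.1) and Proposition 4 of Appendix B,
$$\mathrm{SDP}\Big(X+\frac\lambda n(Z_r-Z_s)\Big)\ge\frac{\kappa\lambda t}{r^2}\,n-O_{\mathbb P}(\sqrt n).$$
This proves sufficiency.

For the converse, take the shattered partition and Gaussian weights of variance $w_+/n^2$. Then $\mathrm{SDP}(X)=o_{\mathbb P}(n)$, and Proposition 4 bounds the normalized statistic by $(3\lambda t/r^2+o_{\mathbb P}(1))n$. ∎

## 4. Estimating $K$

Let $\mathcal A_z$ be the averaging operator with $\hat M(z)=\mathcal A_zW$. It is the orthogonal projection onto the span of $\mathbb 1\mathbb 1^T$ and the membership matrix $Z(z)$. It is also a contraction for $\|\cdot\|_1$. With $r=K$, the normalized statistic is
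$$S(z)=\frac1n\mathrm{SDP}\big(X+yP_K-L(z)\big),\qquad L(z)=\mathcal A_z(X+yP_K).$$
The test accepts when $S(z)\le2+2\varepsilon$. Two facts follow from (2.1).

- For some constant $R$, with high probability $L(z)\in\mathcal B(K-1,R)$ for all balanced $z$ with fewer than $K$ classes.
- For deterministic $z$, $\|\mathcal A_zX\|_1=o_{\mathbb P}(n)$.

### 4.1. Proof of Theorem B

**Non-overestimation.** For the true partition, $S\le2+o_{\mathbb P}(1)$ by (2.2). The best-fitting partition with $K$ classes is therefore accepted with high probability. This uses neither Assumption 3 nor exact recovery.

**Non-underestimation.** Apply the simultaneous form of Proposition 3, with $t=1$. It gives $S(z)\ge2+\ell(u)-o_{\mathbb P}(1)$ uniformly over balanced $z$ with fewer than $K$ classes. If $\lambda>\lambda_+$, all of them are rejected with high probability.

**Failure below the threshold.** Let $z^\circ$ be the shattered partition with $s=K-1$. Counting intersections gives $\operatorname{tr}(P_KP_s)=(s^2+1)/K$. For $s\ge2$ it follows that
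$$\mathcal A_{z^\circ}P_K=P_1+\frac{\operatorname{tr}(P_KP_s)-1}{s-1}(P_s-P_1)=\frac sKP_s+\frac1KP_1.$$
The last expression is also correct for $s=1$. Hence
$$S(z^\circ)\le\frac1n\mathrm{SDP}(X+B_0)+o_{\mathbb P}(1).\tag{4.1}$$
If $\lambda<\lambda_-$, Lemma 1 shows that $z^\circ$ is accepted with high probability. So is the best-fitting partition with $K-1$ classes.

The formulas for $\lambda_\pm$ are Theorem A(c) and (d) with $t=1$. ∎

### 4.2. Proof of Theorem C(b) and (c)

**(b)** Let $z$ have fewer than $K$ classes. There is a vector $v$, constant on the true communities, that sums to zero on every class of $z$ and has $\|v\|_\infty=1$. Then $L(z)v=0$ and $yv^TP_Kv\ge\lambda n/K^2$.

The quantity $v^TXv$ is a combination of $K^2$ fixed block sums with coefficients in $[-1,1]$. It is therefore $O_{\mathbb P}(\sqrt n)$, uniformly in $z$. Now use the feasible matrix $vv^T+\operatorname{diag}(1-v_i^2)$, whose second term contributes $O_{\mathbb P}(\sqrt n)$. We obtain $S(z)\ge\lambda/K^2-o_{\mathbb P}(1)$ uniformly, which proves sufficiency.

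For the converse, take the weights of Section 3.3. Then (4.1) and the first claim of Lemma 1 give $S(z^\circ)\le5\lambda/K^2+o_{\mathbb P}(1)$.

**(c)** For the partition with one class, $S\le2+y+o_{\mathbb P}(1)$. So $\hat K=1$ with high probability if $\lambda\le\varepsilon K$. Assume from now on that $\lambda>\varepsilon K$.

For balanced $z$ with $K-1$ classes, put $d(z)=\|Z(z)-Z_K\|_1/n^2$. A direct count gives
$$d(z^\circ)=\frac{3-1/(K-1)}{K^2}\le\frac3{K^2}.\tag{4.2}$$
By Bernstein's inequality and a union bound over at most $K^n$ partitions, with high probability
$$|\langle X,Z(z)-Z_K\rangle|\le Cn\sqrt{d(z)\log K}+o(n)\quad\text{for all such }z.\tag{4.3}$$

Write $\hat z=\hat z_{K-1}$ and $d=d(\hat z)$. The quantity $\langle Z_K,Z(z)\rangle+n^2d(z)/2$ does not depend on $z$. Comparing $\hat z$ with $z^\circ$ therefore gives
$$\frac\lambda2\Big(d-\frac3{K^2}\Big)\le C\sqrt{d\log K}+o_{\mathbb P}(1).$$
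Consequently, $\lambda d$ and $\sqrt{d\log K}$ are both at most $C'(\lambda/K^2+\lambda^{-1}\log K)+o_{\mathbb P}(1)$.

The residual at $\hat z$ equals
$$X+\frac\lambda n(I-\mathcal A_{\hat z})(Z_K-Z(\hat z))-\mathcal A_{\hat z}X.$$
The second term has $\|\cdot\|_1$ norm at most $2\lambda dn$. By (2.1) and (4.3), the third has norm at most $2Cn\sqrt{d\log K}+o_{\mathbb P}(n)$. Thus
$$S(\hat z)\le2+C''\Big(\frac\lambda{K^2}+\frac{\log K}{\varepsilon K}\Big)+o_{\mathbb P}(1).$$
This is below $2+2\varepsilon$ when $c$ is small and $K\ge K_0(\varepsilon)$. ∎

### 4.3. Proof of Theorem D

An admissible perturbation changes each $S(z)$ by at most $2\|\Delta\|_1/(n\sqrt{w_+})\le\varepsilon$. In (a) we have $\ell(u)>4\varepsilon$, so both estimates in the proof of Theorem B(a) survive.

For (b), let $M_{K-1}$ be the mean matrix of the shattered partition. By (4.2),
$$\|M_K-M_{K-1}\|_1\le3\lambda n\sqrt{w_+}/K^2\le\varepsilon n\sqrt{w_+}.$$
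Give both models Gaussian noise of variance $w_+/n$, and move each mean to $(M_K+M_{K-1})/2$. Both perturbations are admissible, and the resulting laws are equal. ∎

## 5. Example: zero-inflated Gaussian weights

Let each edge be present with probability $a_n/n$, where $a_n\to\infty$ and $a_n=o(n)$. Fix $v>0$. A present edge has a Gaussian weight of variance $v$. Its mean is $1$ within communities and $1-\lambda\sqrt{(1+v)/a_n}$ between them.

Take $w_+=a_n(1+v)$. The normalized gap is then $\lambda$. For large $n$, every variance lies between $(1-o(1))w_+/n$ and $w_+/n$. For $p\ge3$, the $p$-th absolute central moments are at most $C^pp!\,a_n/n$. Hence Assumptions 1–3 hold with $\theta=O(a_n^{-1/2})$.

Section 5 of [2] uses the larger value $4a_n(1+\sqrt v)^2\ge4w_+$ in the threshold. In our normalization this is a tolerance $\varepsilon\ge1$, however small the nominal tolerance is. By Theorem B, with that choice and best-fitting partitions, the required gap is of order $K^2$. With the exact variance and a small enough tolerance, any $\lambda>K$ suffices.

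## 6. Discussion and final considerations

The exponent $6$ in the analysis of [2] can be lowered to $2$, and for a fixed tolerance it cannot be lowered further. Under Assumption 3, the guarantee approaches the Kesten–Stigum threshold, in ratio, exactly when $\varepsilon K\to0$. For fixed $K$ the rate of approach is only $\varepsilon^{1/4}$.

The results have some limits. We do not identify the leading constant of Theorem B when $\varepsilon K^2$ is of order one or when $\varepsilon$ is fixed. The failure statements for $\hat K$ concern best-fitting and maximum-weight partitions, and a rule that deliberately fits badly may reject more often. Non-underestimation holds for every fitting rule, but our non-overestimation statement uses best-fitting partitions, for which we give no polynomial-time algorithm. Finally, $K$ does not grow with $n$.

## Appendix A. Estimates for the SDP function

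Let $\mathrm{OPT}_k$ be the SDP function restricted to rank at most $k$. By [3, Theorem 4], there are constants $\alpha_k\to1$ such that
$$\mathrm{OPT}_k(M)\ge\alpha_k\mathrm{SDP}(M)-(1-\alpha_k)\mathrm{SDP}(-M).$$
Grothendieck's inequality states that $|\sum_{i,j} M_{ij}\langle v_i,v_j'\rangle|\le K_G\|M\|_{\infty\to1}$ for vectors of length at most one. Together with (2.1), these show that for the matrices considered here, with high probability,
$$0\le\mathrm{SDP}-\mathrm{OPT}_k\le\delta_kn,\qquad\text{where }\delta_k\to0\text{ as }k\to\infty.\tag{A.1}$$
For random vectors, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $|\cdot|$ is the Euclidean norm.

### A.1. Proof of Proposition 1

Round the entries of each $B$ to multiples of $n^{-2}$. This changes SDP by at most $1$ and leaves $e^{O(n)}$ matrices. Let $\Sigma$ be a finite $1/k$-net of the unit sphere of $\mathbb R^k$. Define
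$$F_B(X)=\frac1\beta\log\sum_{V\in\Sigma^n}e^{\beta\langle X+B,VV^T\rangle},\qquad F(X)=-\frac1\beta\log\sum_Be^{-\beta F_B(X)}.$$
By (A.1) and Grothendieck's inequality, $F(X)$ is within $(\delta_k+C/k+C_k/\beta)n$ of $\inf_B\mathrm{SDP}(X+B)$ with high probability. The same holds for $\Xi$.

The derivatives of $F_B$ in one independent entry are, up to powers of $\beta$, cumulants of a variable bounded by $2$. The derivatives of $F$ are polynomials in averages of products of these. So the first three are bounded in terms of $\beta$ alone. Replacing one entry at a time and using Taylor's formula gives
$$|\mathbb EF(X)-\mathbb EF(\Xi)|\le C_\beta\sum_{i\le j}\Big(|\operatorname{Var}X_{ij}-\operatorname{Var}\Xi_{ij}|+\frac\theta n+n^{-3/2}\Big)=o(n).$$
The last step uses Assumption 3 and $\operatorname{Var}X_{ij}\le1/n$.

Since $F$ is 2-Lipschitz in each entry, the Efron–Stein inequality gives $\operatorname{Var}F=O(n)$ for both matrices. Let $n$, $\beta$ and $k$ tend to infinity, in that order. ∎

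### A.2. Proof of Proposition 2

By Proposition 1 we may take $X=\Xi$. By (A.1) and the Efron–Stein inequality, it suffices to bound $\mathbb E\,\mathrm{OPT}_k(\Xi+B)$ for fixed $k$.

**Gaussian comparison.** We use a matrix version of the classical comparison for the top GOE eigenvalue [13]. Let $V\in\mathbb R^{n\times k}$ have unit rows $V_i$, and put $Q=V^TV/n$. With independent standard Gaussian vectors $g_i\in\mathbb R^k$, define
$$\mathcal X_V=\langle\Xi,VV^T\rangle,\qquad \mathcal Y_V=2\sum_iV_i^TQ^{1/2}g_i.$$
Let $V'$ be a second such matrix, with Gram matrix $Q'$, and put $O=V^TV'/n$. The covariances of the two processes are $2n\|O\|_F^2$ and $4n\langle O,Q^{1/2}Q'^{1/2}\rangle$. Therefore
$$\mathbb E(\mathcal Y_V-\mathcal Y_{V'})^2-\mathbb E(\mathcal X_V-\mathcal X_{V'})^2=2n\|Q-Q'\|_F^2+4n\|O-Q^{1/2}Q'^{1/2}\|_F^2\ge0.$$
The Sudakov–Fernique inequality says that, of two Gaussian processes with equal means, the one with larger increments has the larger expected maximum [12]. We may thus replace $\mathcal X$ by $\mathcal Y$.

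Fix $V$ and the $g_i$. Choose a uniform vertex $i$ and let $\omega$ be its cell. Conditionally on $\omega$, couple $g_i$ optimally in $L^1$ with a standard Gaussian vector $g$. The cost of this coupling does not depend on $V$, and its expectation tends to zero by the law of large numbers.

It is therefore enough to bound
$$J=\langle\bar V,B\bar V\rangle+2\langle G,V\rangle,\qquad \bar V=\mathbb E[V\mid\omega].$$
Here $V$ is now any random unit vector, and $G\sim N(0,\mathbb EVV^T)$ is independent of $\omega$. The matrix $B$ acts on functions of $\omega$ as it does on vectors that are constant on cells.

**Part (a).** Since $\mathbb E[|G|^2\mid\omega]=1$, we have
$$\langle G,V\rangle=\langle G,V-\bar V\rangle\le\mathbb E\sqrt{1-|\bar V|^2}.$$
Now $2\sqrt p\le hp+1/h$, and $\langle\bar V,B\bar V\rangle\le\mathbb E[h|\bar V|^2]$. Hence $J\le\mathbb E[h+1/h]$.

**Part (b).** Write $V=\bar V+G'+E$, where $G'$ is the coordinatewise projection of $V$ onto the linear span of the coordinates of $G$. Coordinates of different summands are orthogonal. Since $\|V\|=\|G\|=1$,
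$$J=2+\langle\bar V,(B-I)\bar V\rangle-\|G-G'\|^2-\|E\|^2.\tag{A.2}$$
Put $f=\|\mathbb EG'G'^T\|_F\le1$.

Let $\varphi_j$ be the orthonormal eigenfunctions of $B$ with eigenvalue above $1$. Let $\Pi$ be the projection of $\mathbb R^k$ onto the span of the vectors $\mathbb E[\varphi_jV]$. It has rank at most $t'$. Bessel's inequality and the identity $\|\Pi V\|=\|\Pi G\|$ give
$$\langle\bar V,(B-I)\bar V\rangle\le u\|\Pi\bar V\|^2\le u\big(\|\Pi G\|^2-\|\Pi G'\|^2\big).$$
Set $z=\|\Pi G'\|$ and $d=\|G-G'\|$. Then $z^2\le\sqrt{t'}f$ and $\|\Pi G\|\le z+d$. So the two middle terms of (A.2) sum to at most
$$2uzd-(1-u)d^2\le\frac{u^2z^2}{1-u}\le\frac{u^2\sqrt{t'}}{1-u}f.$$

It remains to show that $\|E\|^2\ge f^2/(2+26f)$, and we may assume $f>0$. Let $Y=|\bar V+G'|$. Since $|V|=1$,
$$\|E\|^2\ge\mathbb E(Y-1)^2\ge\mathbb E\operatorname{Var}(Y\mid\omega).$$
Work conditionally on $\omega$. Let $Y'$ be an independent copy of $Y$, and put $H=Y^2-Y'^2$ and $\varsigma^2=\operatorname{Var}(Y^2)$. Then $\mathbb EH^2=2\varsigma^2$, and $\varsigma^2\ge2f^2$ because $G'$ is Gaussian.

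A Gaussian polynomial of degree two satisfies $\|H\|_4\le3\|H\|_2$ [14, Theorem 5.10]. Hence $\mathbb E[H^2Y^2]\le2\varsigma^2(\mathbb EY^2+9\varsigma)$. By Cauchy–Schwarz,
$$4\varsigma^4=(\mathbb EH^2)^2\le\mathbb E(Y-Y')^2\;\mathbb E[H^2(Y+Y')^2]\le16\operatorname{Var}(Y)\,\varsigma^2(\mathbb EY^2+9\varsigma).$$
It follows that
$$\operatorname{Var}(Y\mid\omega)\ge\frac{f^2}{2\,\mathbb E[Y^2\mid\omega]+26f}.$$
Average over $\omega$, using Jensen's inequality and $\mathbb EY^2\le1$. ∎

### A.3. Proof of Proposition 3

By Proposition 1 we may again take $X=\Xi$. We build a feasible point from a few informative coordinates and many small ones, as in the ansatz of [4]. The coupling is the conditioning technique of Bolthausen [10]. The small coordinates play the role of the Gaussian waves in [11].

**Step 1: a coupling.** Let $\omega$ be uniform on $[r]$, and let $g_0,g_1,\dots$ be independent standard Gaussians. Let $\mathcal H$ be the $L^2$ space of these variables.

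Choose an orthonormal basis $\varphi_1,\varphi_2,\dots$ of $\mathcal H$ such that $\varphi_j$ depends only on $\omega,g_0,\dots,g_{j-1}$. To obtain one, list the normalized products of indicators of $\omega$ and Hermite polynomials, and at step $j$ take the first unused product that qualifies.

Define a linear isometry of $\mathcal H$ by $\Gamma\varphi_j=g_j$. Its range consists of centered, jointly Gaussian variables independent of $\omega$. It acts on vectors coordinatewise.

Give each vertex $i$ its community label $\omega_i$ and an independent copy $g^{(i)}$ of the Gaussian sequence. For $f\in\mathcal H$, define $\hat f\in\mathbb R^n$ by $\hat f_i=f(\omega_i,g^{(i)})$. We claim that $\Xi$ can be coupled to these variables so that, for all $f,f'\in\mathcal H$, in probability,
$$\frac1n\hat f^T\hat f'\to\langle f,f'\rangle,\qquad\frac1n\hat f^T\Xi\hat f'\to\langle\Gamma f,f'\rangle+\langle f,\Gamma f'\rangle.\tag{A.3}$$

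The first limit is the law of large numbers. For the second, fix $k$ and let $v_1,\dots,v_k$ be the Gram–Schmidt orthonormalization of $\hat\varphi_1,\dots,\hat\varphi_k$, completed by a fixed rule in case of linear dependence. Let $\Pi_j$ project onto the orthogonal complement of $v_1,\dots,v_j$. With an independent GOE matrix $\Xi'$, set
$$\Xi=\frac1{\sqrt n}\sum_{j=1}^k\Big[v_j(\Pi_j\hat g_j)^T+(\Pi_j\hat g_j)v_j^T+\sqrt2\,(v_j^T\hat g_j)v_jv_j^T\Big]+\Pi_k\Xi'\Pi_k.$$

The vectors $v_1,\dots,v_j$ are determined by $\hat g_0,\dots,\hat g_{j-1}$. Conditionally on the latter, the sum of the terms from the $j$-th onward has the law of $\Pi_{j-1}\Xi'\Pi_{j-1}$. This follows by backward induction from rotation invariance. Thus $\Xi$ is a GOE matrix.

We have $|v_j-\hat\varphi_j/\sqrt n|\to0$ and $v_j^T\Xi v_j\to0$. For $j<l$,
$$v_j^T\Xi v_l=\hat g_j^Tv_l/\sqrt n\to\langle g_j,\varphi_l\rangle.$$
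Since $\langle g_l,\varphi_j\rangle=0$ for $l\ge j$, this proves (A.3) for $\varphi_1,\dots,\varphi_k$. Let $k$ grow slowly enough with $n$. Then (A.3) extends to $\mathcal H$ by density, because $\|\Xi\|\to2$.

**Step 2: completing the diagonal.** Let $m\in\mathcal H^t$ satisfy $|m|<1$, and put $\sigma=\sqrt{1-|m|^2}$. We claim that, uniformly over $B\in\mathcal B(p,R)$,
$$\frac1n\mathrm{SDP}(\Xi+B)\ge\frac1n\langle B,\hat m\hat m^T\rangle+2-\|m-\Gamma m\|^2-\mathcal D(m)-o_{\mathbb P}(1),\tag{A.4}$$
where $\mathcal D(m)=\mathbb E(\sigma-\|\sigma\|)^2$.

Let $\sigma_k=\mathbb E[\sigma\mid\omega,g_0,\dots,g_k]$, and let $\mathcal G$ be the closed span of $\{g_j:j>k\}$. For $z\in\mathcal G$, the product $\sigma_kz$ is orthogonal to $\varphi_1,\dots,\varphi_{k+1}$. Hence $\Lambda z=\Gamma(\sigma_kz)/\|\sigma_k\|$ is an isometry of $\mathcal G$ into itself whose range is orthogonal to $g_{k+1}$. It follows that the variables $z_l=\Lambda^lg_{k+1}$, $l\ge0$, are independent standard Gaussians, independent of $\sigma_k$.

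Split $z_0,\dots,z_{k^2-1}$ into $k$ consecutive runs of length $k$. Let $\xi\in\mathcal H^k$ list the sums of the runs, divided by $k$. Then $\xi\sim N(0,I/k)$, and
$$\langle\sigma_k\xi,\Gamma(\sigma_k\xi)\rangle=(1-1/k)\,\|\sigma_k\|\,\mathbb E\sigma_k.$$
The vector $U=\sigma\xi/|\xi|$ satisfies $\|U-\sigma_k\xi\|\to0$ as $k\to\infty$. So $\langle U,\Gamma U\rangle\to\|\sigma\|\mathbb E\sigma$, and the operator norm of $\mathbb EUU^T$ tends to zero.

The matrix $\hat m\hat m^T+\hat U\hat U^T$ is feasible. Matrices in $\mathcal B(p,R)$ have nuclear norm at most $pR$, so $\langle B,\hat U\hat U^T\rangle/n$ is uniformly small for large $k$. By (A.3), the normalized contribution of $\Xi$ tends, as $n\to\infty$ and then $k\to\infty$, to
$$2\langle m,\Gamma m\rangle+2\|\sigma\|\mathbb E\sigma=2-\|m-\Gamma m\|^2-\mathcal D(m).$$
This proves (A.4).

**Step 3: the informative coordinates.** Take $\mu,\nu,\rho>0$ with $\mu+\rho<1$ and $\rho\ge2\nu\sqrt\alpha$. Put $\beta=\nu/\sqrt{\mu^2+\nu^2}$. For $c\in\mathbb R^r$, define
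$$\tilde m^c=\mu(I-\beta\Gamma)^{-1}c_\omega=\mu c_\omega+N^c,\qquad N^c=\beta\Gamma\tilde m^c.$$
The variable $N^c$ is Gaussian, linear in $c$ and independent of $\omega$. From $\|\tilde m^c\|^2=\mu^2|c|^2/r+\beta^2\|\tilde m^c\|^2$ we get $\|N^c\|^2=\nu^2|c|^2/r$.

Let $C\in\mathbb R^{r\times t}$ have orthonormal columns $c_1,\dots,c_t$ and rows $C_a$. Then $|C_\omega|\le1$ and $\mathbb E|C_\omega|^2=\alpha$. The vector $N=(N^{c_j})_{j\le t}$ has law $N(0,\nu^2I_t/r)$. Let $\chi$ be the projection onto the ball of radius $\rho$, and set
$$m=m^C=\mu C_\omega+\chi(N),\qquad\zeta=\|N-\chi(N)\|.$$
Since $\mathbb E|N|\le\rho/2$, Gaussian concentration gives
$$\zeta^2\le\int_0^\infty2z\,e^{-r(\rho/2+z)^2/(2\nu^2)}dz\le\frac{2\nu^2}{r}e^{-r\rho^2/(8\nu^2)}.\tag{A.5}$$

By symmetry, $\mathbb E[m\mid\omega]=\mu C_\omega$. Hence $\langle yP_r,\hat m\hat m^T\rangle/n\to y\alpha\mu^2$, and
$$\|m-\Gamma m\|^2=\alpha\mu^2+\|\chi(N)-\Gamma m\|^2.$$
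Also $\Gamma(\mu C_\omega+N)=N/\beta$, so
$$\|\chi(N)-\Gamma m\|\le\sqrt\alpha\big(\sqrt{\mu^2+\nu^2}-\nu\big)+2\zeta\le\frac{\sqrt\alpha\,\mu^2}{2\nu}+2\zeta.$$
We therefore define the nondecreasing function
$$\ell(u)=\sup_{\mu,\nu,\rho}\Big\{\alpha u\mu^2-\Big(\frac{\sqrt\alpha\,\mu^2}{2\nu}+2\zeta\Big)^2-\sup_C\mathcal D(m^C)\Big\}.\tag{A.6}$$
By (A.4), inequality (2.3) follows once $C$ is chosen to make $\langle L,\hat m\hat m^T\rangle/n$ negligible.

**Step 4: avoiding $L$.** First let $L$ be deterministic, with classes $S_1,\dots,S_{r-t}$. Choose $C$ with $\sum_aC_a|R_a\cap S_b|=0$ for every $b$. This is possible because there are only $r-t$ constraints on each column. Every subsequence has a further subsequence along which $C$ converges, and there we use its limit. The law of large numbers gives $\sum_{i\in S_b}\hat m_i=o_{\mathbb P}(n)$, as required.

Now let $t=1$, and let $L$ be arbitrary. The map $c\mapsto\hat m^c$ on the unit sphere of $\mathbb R^r$ is odd. With high probability it is $O(\sqrt n)$-Lipschitz. Its sums over the classes of $L$ define an odd continuous map into $\mathbb R^{r-1}$. By the Borsuk–Ulam theorem this map vanishes at some $c$, and then $L\hat m^c=0$.

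Let $c'$ be the nearest point to $c$ in a fixed finite $\eta$-net of the sphere. Then $|(\hat m^{c'})^TL\hat m^{c'}|=O(\eta^2n)$, uniformly in $L$. Apply (A.4) at every point of the net and let $\eta\to0$. This gives the simultaneous statement.

**Step 5: choosing the parameters.** The three terms of
$$|m|^2=\mu^2|C_\omega|^2+2\mu C_\omega^T\chi(N)+|\chi(N)|^2$$
are uncorrelated. Truncation does not increase their variances. Since $\sigma-\|\sigma\|=(\sigma^2-\mathbb E\sigma^2)/(\sigma+\|\sigma\|)$, we get
$$\mathcal D(m)\le\frac{\alpha\,(\mu^4+4\mu^2\nu^2/r+2\nu^4/r)}{4(1-(\mu+\rho)^2)}.\tag{A.7}$$

*Item 1.* Put $\bar u=\min(u,1)$, and take
$$\rho=\tfrac12,\qquad\nu^2=10^{-4}\min(1,r\bar u^2),\qquad\mu^2=\bar u\nu^2/2.$$
By (A.5) and $e^{-p}\le1/p$, we have $\zeta^2\le64\alpha\nu^4/r$. Then (A.6) and (A.7) give
$$\ell(u)\ge\alpha\Big(u\mu^2-\frac{\mu^4}{\nu^2}-\frac{515\nu^4}{r}\Big)\ge\frac{\alpha\nu^2u\bar u}{8}\ge10^{-5}\Phi(u).$$

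*Item 2.* Take $\nu^2=ru^2$, $\mu^2=2u\nu^2$ and $\rho=\sqrt\nu$. All three tend to zero, and $\zeta^2\le2u^2e^{-1/(8u)}=o(u^4)$. The first term of (A.6) is $2tu^4$. The two subtracted terms are at most $(1+o(1))tu^4$ and $(\frac12+o(1))tu^4$.

*Item 3.* Passing to subsequences, we may assume that $u\to0$ or that $u$ is bounded away from zero.

If $u\to0$, take $\mu^2=2u$ and keep $\nu$ and $\rho<1$ fixed. Since $ru^2\to\infty$, (A.5)–(A.7) give
$$\ell(u)\ge\alpha u^2\Big(2-\frac1{\nu^2}-\frac1{1-\rho^2}-o(1)\Big).$$
Then let $\nu\to\infty$ and $\rho\to0$.

Otherwise, fix a small $\eta>0$. Take $\mu^2=\min(1-y^{-2},1-\eta)$, $\nu^2=1/\eta$ and $\rho=\eta/4$. Then $\zeta^2=o(\alpha)$ and $\mathbb E\sigma\to1$. By convexity of $p\mapsto1-\sqrt{1-p}$, and because this function is Lipschitz away from $p=1$,
$$0\le1-\sigma\le|C_\omega|^2\big(1-\sqrt{1-\mu^2}\big)+O_\eta\big(|C_\omega||N|+|N|^2\big).$$
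The last term has $L^2$ norm $O_\eta(\alpha)$. Therefore
$$\mathcal D(m)=\frac{2\|\sigma\|\operatorname{Var}\sigma}{\|\sigma\|+\mathbb E\sigma}\le\alpha\big(1-\sqrt{1-\mu^2}\big)^2+o(\alpha).$$
Substituting in (A.6) gives
$$\frac{\ell(u)}\alpha\ge y\mu^2+2\sqrt{1-\mu^2}-2-\eta-o(1)\ge\frac{u^2}y-2\eta y-o(1).$$
Since $u^2/y^2$ is bounded below, letting $\eta\to0$ completes the proof. ∎

## Appendix B. The optimal order of $\mathrm{SDP}(M_r-M_s)$

For $s\ge2$ we have $M_r-M_s=(M_{in}-M_{out})(Z_r-Z_s)$. Appendix B of [2] gives the bound $\mathrm{SDP}(Z_r-Z_s)\ge2n^2/(r^2s^2)$. The next result gives the optimal order for all $r,s$, and the optimal constant as $t/s\to0$.

**Proposition 4.** *Let $r>s\ge2$, $t=r-s$ and $\tau=\sqrt{t/s}$. For all balanced partitions,*
$$\mathrm{SDP}(Z_r-Z_s)\ge\max\{1,\,3-14\tau\}\,\frac{tn^2}{r^2}.$$
*For the shattered partition, $\mathrm{SDP}(Z_r-Z_s)\le3tn^2/r^2$.*

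*Proof.* **The upper bound.** Use (3.1) and the inequality $p^2-(p+\tau q)^2\le\tau^2p^2+q^2$. They show that $(r/n)(Z_r-Z_s)$ is dominated by the diagonal matrix equal to $2$ on $D$ and $\tau^2$ elsewhere. The trace of that matrix is $3\alpha n$.

For the lower bounds, we measure values in units of $n^2/r^2$. Put $A_{ab}=r|R_a\cap S_b|/n$. The rows of $A$ sum to $1$, and its columns sum to $1+\tau^2$.

**The bound $t$.** Choose $C\in\mathbb R^{r\times t}$ with orthonormal columns and $A^TC=0$. Assign the row $C_a$ to every vertex of $R_a$. The resulting Gram matrix has value $\sum_a|C_a|^2=t$, and its diagonal entries are at most $1$. Raising them to $1$ costs nothing, because $Z_r-Z_s$ has zero diagonal.

**The bound $(3-14\tau)t$.** We may assume $\tau\le1/7$. The feasible point $Z_r$, also used in [2], has value $r-\|A\|_F^2$. If this is at least $3t$, we are done. Otherwise
$$\sum_a\big(1-\max_bA_{ab}\big)<3t.$$
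Call a row *pure* if its largest entry is at least $1-2\tau$. The number $k$ of impure rows is then at most $3t/(2\tau)=3\tau s/2$.

Since $2(1-2\tau)>1+\tau^2$, the largest entries of the pure rows lie in distinct columns. Call these columns *occupied*. Exactly $k-t$ columns are not occupied. Let $d_b$ be the mass of the impure rows in column $b$. Then
$$\sum_{b\text{ occupied}}d_b\ge k-(k-t)(1+\tau^2)\ge t(1-3\tau/2).$$

Take the vector equal to $+1$ on the impure communities and $-1$ on the pure ones. Its value is
$$r-\sum_b(1+\tau^2-2d_b)^2=-t(1+\tau^2)+4\sum_bd_b(1+\tau^2-d_b).$$
Every term in the last sum is nonnegative, and $1+\tau^2-d_b\ge1-2\tau$ for occupied $b$. The value is thus at least
$$t\big[4(1-2\tau)(1-3\tau/2)-1-\tau^2\big]\ge(3-14\tau)t.\qquad∎$$
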